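# The Sample Cost of Horizon Reduction in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Nidadala and Guthi (2026) showed that an offline learner restricted to length-$H$ trajectory windows can be unable to identify an optimal policy. Their indistinguishability examples discard the informative windows. We ask how much is lost when every window is kept.

In our setting, episodes of length $T$ are observed through an aliased representation and stored in pools of $n$. The learner receives all time-stamped windows of each pool, but is not told which windows belong together. Let $m=\lceil T/H\rceil$. With $M$ candidate models and coverage coefficient $C$, finding an $\varepsilon$-optimal policy takes $\Theta(C\log M/\varepsilon^2)$ whole episodes. We prove that with windows it takes
$$\Omega_m\!\left(n^{m-1}\,C^{\,2-1/n}\,\frac{\log M}{\varepsilon^2}\right)$$
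episodes. The bound is tight for every $n$ when $H\ge T/2$, and for every $H$ when $n\ge\log_2C$.

The upper bounds rest on reverse data-processing inequalities whose constants do not depend on the numbers of states, observations or actions. They limit how strong any counterexample with uncropped windows can be.

## 1 Introduction

Many offline reinforcement learning (RL) methods train on short pieces of logged episodes (Chen et al., 2021; Janner et al., 2021), and shortening the horizon can improve scaling (Park et al., 2025). Nidadala and Guthi (2026) formalized this practice as learning from fixed-length windows and gave three examples in which it fails. One changes the objective by truncating the return. The other two crop the data so that the decisive action is never seen.

These examples leave open whether windowing is harmful when the objective is intact and nothing is cropped. The only thing then lost is *linkage*: the record of which windows came from the same episode. We show that losing linkage never destroys identifiability, but that it has a large statistical cost.

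**Contributions.**

1. We construct a deterministic MDP with four states per step in which one episode reveals an optimal policy. The pooled windows of any $n\ge2$ episodes give an advantage exponentially small in $T/H$.
2. We prove the lower bound in the abstract for all parameter values. Even for $H=T-1$, pooling episodes in pairs raises the dependence on coverage from $C$ to $C^{3/2}$.
3. We prove that pooling shrinks the total variation distance between any two episode laws by a factor of at most $O_m(n^{m/2-1})$. The exponent is optimal.
4. We prove a sharper inequality for rare events when $m=2$. It shows that $2-1/n$ is the exact coverage exponent in that case.

## 2 Preliminaries

### 2.1 Markov Decision Processes

An *environment* is a finite MDP with episode length $T$, together with a representation $\phi$. Dynamics and action sets may depend on time, and rewards take finitely many values. The agent observes $o_t=\phi(s_t)$, so an episode is
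$$\tau=(o_0,a_0,r_0,\dots,o_{T-1},a_{T-1},r_{T-1},o_T).$$
The return $G(\tau)=\sum_tr_t$ lies in $[0,1]$. Policies may depend on the observed history, and $J(\pi)=\mathbb E_\pi G$.

### 2.2 Offline Reinforcement Learning

The learner knows the behavior policy $\mu$ and a class of at most $M$ environments that contains the true one. Write $\pi(\tau)$ for the product of the action probabilities of $\pi$ along $\tau$. The *covered* policies are
$$\Pi_C=\{\pi:\ \pi(\tau)\le C\mu(\tau)\text{ for all }\tau\}.$$
If $P$ is the law of an episode under $\mu$ and $\pi\in\Pi_C$, then
$$J(\pi)=C\,\mathbb E_Pf_\pi,\qquad f_\pi(\tau)=\frac{\pi(\tau)G(\tau)}{C\mu(\tau)}\in[0,1].\tag{1}$$
A learner *succeeds* if, with probability at least $3/4$, it outputs a policy of value at least $\max_{\pi\in\Pi_C}J(\pi)-\varepsilon$.

### 2.3 Horizon Reduction

For $0\le t\le T-H$, the window at time $t$ is $(t;o_t,a_t,r_t,\dots,o_{t+H})$. We assume $H<T$, so $m=\lceil T/H\rceil\ge2$.

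**Definition 1 (Pool).** A pool of size $n$ is the multiset of all windows of $n$ independent episodes generated by $\mu$.

A pool is exactly the empirical window distribution of an $n$-episode dataset. It models a replay buffer or shard that keeps no episode identifiers. A pool of size one is equivalent to a whole episode.

**Definition 2 (Sample complexity).** $N^\star$ is the least value of $nK$ such that, for every model class and behavior policy, some learner given $K$ independent pools succeeds in every environment of the class.

We use $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$ and the Hellinger distance $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$. They satisfy $\mathrm{TV}\le h$.

## 3 Horizon Reduction as Loss of Linkage

Equal window laws do not imply equal pool laws. Take the prefix example of Nidadala and Guthi, where an initial choice between $L$ and $R$ determines a reward more than $H$ steps later. Keep all windows and let $\mu$ be uniform. Each window has the same law whichever action is rewarded. Yet the number of rewards in a pool equals the number of times the good action was taken, which identifies that action unless the two counts tie.

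A lower bound must therefore control the joint fluctuations of all window counts. Our main result measures what those fluctuations are worth.

**Theorem.** There are absolute constants $c_1,c_2>0$ such that the following hold for all $H<T$, $n\ge1$, $C\ge2$, $M\ge2$ and $0<\varepsilon\le1/12$.

(a) $\displaystyle N^\star\ge\frac{c_1}{m!}\;n^{m-1}C^{2-1/n}\,\frac{\log M}{\varepsilon^2}$.

(b) $\displaystyle N^\star\le c_2(5m)^{18m}\;n^{m-1}C^{2}\,\frac{\log M}{\varepsilon^2}$.

(c) If $m=2$ or $n=1$, then $\displaystyle N^\star\le c_2\;n\,C^{2-1/n}\,\frac{\log M}{\varepsilon^2}$.

Thus (a) is tight, up to a factor depending only on $m$, if $m=2$, or $n=1$, or $n\ge\log_2C$. For $m\ge3$ and $2\le n<\log_2C$, a gap of $C^{1/n}$ remains. We have not optimized the constants.

Section 4 proves (a), and Section 5 proves (b) and (c).

## 4 Counterexamples

Both constructions have choices only at the times $t_j=(j-1)H$, for $j=1,\dots,m$. The only reward is paid at time $t_m$, and we write it as $(1+x_m)/2$ with $x_m\in\{\pm1\}$. All observations after $o_0$ are constant.

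The $H$ action steps of a window include exactly one $t_j$. An episode is therefore a row with $m$ entries, and a pool is equivalent to the $m$ column multisets of an $n\times m$ array. We use repeatedly that the likelihood ratio of a pool is the conditional expectation of the likelihood ratio of the array.

### 4.1 Learnable from One Episode, Hidden by Two

We spread a secret sign over $m$ windows, as in the split-and-mix protocol of Ishai et al. (2006). A plain parity would leak, since the product of all signs in a pool reveals the secret whenever $n$ is odd. A quadratic term suppresses this leak.

**MDP construction.** Fix $\theta\in\{\pm1\}$, and let $o_0$ be constant. At time $t_j$ the agent chooses a bit $b_j$ and, if $j<m$, a sign $x_j$. The reward is determined by
$$x_m=\theta\,\omega(b)\,x_1\cdots x_{m-1},\qquad \omega(b)=(-1)^{b_1b_2+b_3b_4+\cdots},$$
where the exponent has $\lfloor m/2\rfloor$ terms. The state stores a running sign and one pending bit. The MDP is deterministic, and a fixed action sequence earns return $1$.

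**Offline dataset.** The behavior policy is uniform, and the learner receives one pool of size $n$. For $n=1$ the pool determines $\theta$.

**Proposition 1 (Hiding by pooling).** The total variation distance $\Delta$ between the pool laws for $\theta=\pm1$ satisfies
$$\Delta^2\le2n^{2-m}+\left(\frac{n+1}{2^n}\right)^{\lfloor m/2\rfloor}.$$
Every learner has expected return at most $(1+\Delta)/2$ for one value of $\theta$.

**Proof.** Let $R$ be the uniform law on rows. The row law has density $1+\theta F$ with respect to $R$, where $F=\omega(b)x_1\cdots x_m$. For $S\subseteq[n]$, let $F_S$ be the product of $F$ over the rows in $S$, and put $F_k=\sum_{|S|=k}F_S$. The likelihood ratio of the pool is $\sum_k\theta^k\bar F_k$, where $\bar F_k=\mathbb E_R[F_k\mid\text{pool}]$.

Conditioning on the pool averages over independent uniform permutations $\sigma_1,\dots,\sigma_m$ of the entries within each column. Hence
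$$\mathbb E_R[\bar F_k\bar F_l]=\mathbb E\,[F_k\cdot(F_l\circ\sigma)].$$
Averaging over the signs kills $F_S\cdot(F_{S'}\circ\sigma)$ unless $\sigma_j(S')=S$ for every $j$. This requires $k=l$ and then has probability $\binom nk^{-m}$.

On this event, consider one pair of columns in $\omega$. Averaging over the bits of the second column gives the indicator that the $k$ bits of the first are fixed by a uniform permutation. A string of weight $w$ is fixed with probability $1/\binom kw$, so this indicator has mean $(k+1)/2^k$. Different pairs are independent. The $\bar F_k$ are therefore orthogonal, with
$$\mathbb E_R\bar F_k^2=\binom nk^{2-m}\left(\frac{k+1}{2^k}\right)^{\lfloor m/2\rfloor}.$$

Now $\Delta=\mathbb E_R\big|\sum_{k\text{ odd}}\bar F_k\big|$. Apply Cauchy–Schwarz, and use $\binom nk\ge n$ for $0<k<n$ together with $\sum_{k\text{ odd}}(k+1)2^{-k}=16/9$. The last claim holds because the values of any policy under $\theta=1$ and $\theta=-1$ sum to $1$. ∎

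So $\Delta\le2^{-\Omega(m)}$ as $m$ grows, uniformly over $n\ge2$. For fixed $m\ge3$, $\Delta$ tends to zero as the dataset grows.

### 4.2 A Rarely Repeated Choice

In the second construction, the agent can influence the reward only by repeating its first choice at the end. The behavior policy seldom does so. Whole episodes show when a repetition occurred, whereas a pool usually conceals it.

**MDP construction.** Let $d=\lfloor\log_2M\rfloor$, $\theta\in\{\pm1\}^d$ and $\alpha=4\varepsilon\le1/3$. An integer $q\ge2$ is chosen in the proof.

- The first observation is a uniform context $u\in[d]$.
- At $t_1$ the agent chooses a color $b\in[q]$ and a sign $x_1$.
- At $t_j$, for $1<j<m$, it chooses a sign $x_j$.
- At $t_m$ it chooses a color $b'\in[q]$. The reward sign $x_m$ has mean $\alpha\,\theta_u\,\mathbf 1\{b=b'\}\,x_1\cdots x_{m-1}$.

The state stores $u$, $b$ and the running product of signs.

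**Offline dataset.** The behavior policy chooses $b$ and the signs uniformly. It sets $b'=b$ with probability $p=2/C$, and otherwise picks uniformly among the other colors.

Modify $\mu$ by always taking $b'=b$ and choosing $x_{m-1}$ so that $x_1\cdots x_{m-1}=\theta_u$. This policy is optimal, with value $(1+\alpha)/2$. Its likelihood ratio is at most $2/p=C$, so it is covered.

**Proposition 2 (Information in one pool).** Let $R$ be the episode law with $\alpha$ replaced by $0$. There is a choice of $q$ such that, for every $\theta$, the $\chi^2$-divergence of the pool law from the pool law under $R$ is
$$O\!\left(m!\;\alpha^2\,n^{2-m}\,C^{-2+1/n}\right),$$
with an absolute implied constant.

**Proof.** *Step 1: an exact formula.* Replace $x_1$ by $\theta_ux_1$. This is a bijection on first-column entries that preserves $R$. The row density with respect to $R$ becomes $1+\alpha\mathbf 1\{b=b'\}x_1\cdots x_m$.

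Let $A_l$ and $A'_l$ count color $l$ in the first and last columns, and let $A$ denote all these counts. Let $Z_l$ count the rows with $b=b'=l$. For $k\in\mathbb Z_{\ge0}^q$ with $k_l\le\min(A_l,A'_l)$, put
$$|k|=\sum_lk_l,\qquad z_k=\prod_l\binom{Z_l}{k_l},\qquad a_k=\prod_l\binom{A_l}{k_l},\qquad a'_k=\prod_l\binom{A'_l}{k_l}.$$

Expand the product of the $n$ row densities. It has one term for each set of rows with $b=b'$, and $z_k$ of these sets have color counts $k$.

Condition, under $R$, on the pool and on the colors of every row. The signs are then in uniformly random order within each color class of the outer columns and within each middle column, all independently. So the product of signs over such a set has conditional mean $W_k=\prod_jW_{k,j}$. Here $W_{k,j}$ averages the product of signs over all subsets of column $j$ that have color counts $k$ (outer columns) or size $|k|$ (middle columns).

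Each $W_k$ is a function of the pool. Given $A$, the pool is independent of the row colors. The likelihood ratio of the pool is therefore $\sum_k\alpha^{|k|}\,\mathbb E[z_k\mid A]\,W_k$.

Distinct sign monomials are orthonormal. Hence, given $A$, the $W_k$ are orthogonal with second moments $(a_ka'_k)^{-1}\binom n{|k|}^{2-m}$, and
$$\chi^2=\mathbb E\sum_{k\ne0}\alpha^{2|k|}\binom n{|k|}^{2-m}\frac{\mathbb E[z_k\mid A]^2}{a_ka'_k}.\tag{2}$$

*Step 2: reduction to single repetitions.* For $1\le s\le n$,
$$\alpha^{2s}\binom ns^{2-m}\le4\,m!\,\alpha^2n^{2-m}\,2^{1-s}.$$
For $s<n$ this follows from $\binom ns\ge n$. For $s=n$ it follows from $\alpha^2\le1/8$ and $n^{m-2}\le m!\,4^n$.

Put $\beta_l=\mathbb E[Z_l\mid A]/(A_lA'_l)$, with $0/0=0$. If $k_l\ge1$, then $z_k/a'_k\le Z_l/A'_l$ and $z_k/a_k\le\mathbf 1\{k\le Z\}Z_l/A_l$. The fraction in (2) is thus at most $\mathbb E[\beta_lZ_l\mathbf 1\{k\le Z\}\mid A]$. Summing geometric series over the colors with $Z_l\geq1$ gives
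$$\sum_{k\le Z,\ k_l\ge1}2^{1-|k|}\le2^{\min(q,|Z|)}.$$
Therefore
$$\chi^2\le4\,m!\,\alpha^2n^{2-m}\,\Phi,\qquad\Phi=\mathbb E\Big[2^{\min(q,|Z|)}\sum_l\beta_lZ_l\Big].$$

It remains to show $\Phi=O(C^{-2+1/n})$. If $n=1$ or $C<2^{17}$, take $q=2$. Since $\beta_lZ_l\le\min(1,Z_l)$, we get $\Phi\le4\min(2,np)$, which suffices. Otherwise take $q=\lceil64C^{1/n}\rceil$, so that
$$\lambda:=\frac{p(q-1)}{1-p}\le pq\le130\,C^{-1+1/n}\le\tfrac12 .$$

*Step 3: a switching bound.* Given $A$, label the entries of the two outer columns. Their pairing into rows is a random perfect matching, with probability proportional to $\lambda^{\#\text{equal-color pairs}}$. By symmetry, $\beta_l$ is the probability that two specified entries of color $l$ are paired.

A matching that contains this pair has at least $n+1-A_l-A'_l$ pairs with no entry of color $l$. Exchanging partners with any one of them multiplies the weight by at least $1/\lambda$. The new matching determines both the old matching and the exchange. Hence
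$$\beta_l\le\frac{\lambda}{n+1-A_l-A'_l}\qquad\text{if }A_l+A'_l\le n.$$

*Step 4: averaging.* Condition on the first row having $b=b'=l$, and let $S$ count the entries of color $l$ in the other rows. Then $\beta_l\le g(S)$, where $g(s)=\lambda/(n-1-s)$ for $s\le n-2$ and $g(s)=1$ otherwise. By symmetry among rows and colors,
$$\Phi\le np\;\mathbb E\big[2^{\min(q,|Z|)}g(S)\big],$$
where the expectation is under this conditioning.

We remove the exponential factor at the cost of an absolute constant.

- If $n>C$, then $q\le130$.
- If $n\le C$, bound the factor by $2^{|Z|}$ and absorb it into the law of the other rows. This replaces their weight $\lambda$ by $2\lambda\le1$ and costs $2(1+p)^{n-1}\le2e^2$.

In both cases the other rows are independent, each of their colors is uniform, and $b=b'=l$ has probability at most $q^{-2}$. So $\mathbb E\,q^S\le4^{n-1}$. Markov's inequality gives
$$\Pr\big(S>\tfrac{n-1}2\big)\le2^{1-n},\qquad\Pr(S\ge n-1)\le(4/q)^{n-1}.$$
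Consequently
$$n\,\mathbb E\,g(S)\le\frac{2n\lambda}{n-1}+n2^{1-n}\lambda+n(4/q)^{n-1}\le5\lambda+(8/q)^{n-1}=O(C^{-1+1/n}).$$
Multiplying by $p=2/C$ finishes the proof. ∎

**Proof of Theorem (a).** Every policy has value $\frac12+\frac{\alpha}{2d}\langle\theta,v\rangle$, where
$$v_u=\mathbb E_\pi[\mathbf 1\{b=b'\}x_1\cdots x_{m-1}\mid u]\in[-1,1]$$
does not depend on $\theta$. An $\varepsilon$-optimal policy has $\langle\theta,v\rangle\ge d/2$.

Draw $\theta$ uniformly. If the data came from $R$, the learner's output would be independent of $\theta$. By symmetry and Hoeffding's inequality, the event $\langle\theta,v\rangle\ge d/2$ would then have probability at most $\delta=\min(1/2,e^{-d/8})$. With the true data it has probability at least $3/4$.

Let $\mathrm{kl}$ denote binary relative entropy. Data processing, additivity over pools and $\mathrm{KL}\le\chi^2$ give
$$K\chi^2\ge\mathrm{kl}(\tfrac34\,\|\,\delta)\ge\max\{0.13,\ \tfrac{3d}{32}-\ln2\}\ge\frac d{100}.$$
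Insert Proposition 2 and multiply by $n$. ∎

## 5 Reverse Data Processing and Matching Upper Bounds

The $m$ windows that start at times $0,H,\dots,(m-2)H$ and $T-H$ determine the episode. We may therefore regard any two episode laws $P,Q$ as laws of a row $(Y_1,\dots,Y_m)$ in a finite product space.

Let $\Delta_n$ and $h_n$ be the total variation and Hellinger distances between the laws of the $m$ column multisets of $n$ independent rows. These multisets are functions of the pool, so the pool laws are at least as far apart.

### 5.1 Arbitrary Events

**Proposition 3 (Reverse data processing).** For all $m\ge2$, $n\ge1$ and all $P,Q$,
$$\mathrm{TV}(P,Q)\le(5m)^{9m}\,n^{m/2-1}\,\Delta_n .$$

Proposition 1 shows that the exponent of $n$ cannot be lowered. The proof finds a polynomial in the column counts whose mean separates $P$ from $Q$. It then turns this polynomial into a bounded statistic, losing only a factor that depends on $m$.

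**Proof.** Write $\|\cdot\|$ for the entrywise $\ell_1$ norm, which is multiplicative under tensor products. Subscripts on $P$ and $Q$ denote marginals.

Suppose that $\sqrt n\|P_j-Q_j\|>8$ for some $j$. Then some event has probabilities differing by more than $4/\sqrt n$ in column $j$. Thresholding its frequency gives $\Delta_n\ge7/8$ by Chebyshev's inequality, and the claim follows. Assume from now on that there is no such $j$.

Let $e_y$ denote a standard basis vector. Put
$$\xi_j=e_{Y_j}-Q_j,\qquad Z_j=n^{-1/2}\sum_{i=1}^n\xi_j^{(i)},\qquad Z_I=\bigotimes_{j\in I}Z_j,$$
where $i$ indexes rows and $I$ is a list of columns, possibly with repeats. For any mixture $R$ of $P$ and $Q$, define
$$a_I(R)=n^{1-|I|/2}\,\mathbb E_R\bigotimes_{j\in I}\xi_j .$$
Then $\|a_I(R)\|\le8^{|I|}$. For $|I|=1$ this is our assumption, and otherwise it follows from $\|\xi_j\|\le2$. Grouping the factors of $Z_I$ by row gives
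$$\mathbb E_RZ_I=\sum_{\mathcal P}\frac{n(n-1)\cdots(n-|\mathcal P|+1)}{n^{|\mathcal P|}}\bigotimes_{B\in\mathcal P}a_B(R),\tag{3}$$
where $\mathcal P$ ranges over partitions of the list $I$.

*Step 1: count moments determine the law.* Taking maxima over nonempty $I\subseteq[m]$, let
$$D=\max_I\|\mathbb E_PZ_I-\mathbb E_QZ_I\|,\qquad w_k=\max_{|I|=k}\|a_I(P)-a_I(Q)\|,\qquad w=\max_kw_k.$$
In (3), the one-block partition has coefficient $1$, and all coefficients lie in $[0,1]$. Subtract (3) for $Q$ from (3) for $P$, and telescope each remaining product. There are at most $m^l$ blocks whose complement has size $l$, and at most $m^l$ partitions of that complement. Hence
$$w_k\le D+\sum_{l=1}^{k-1}(8m^2)^lw_{k-l}.$$
By induction $w_k\le(16m^2)^{k-1}D$, so
$$w\le(16m^2)^{m-1}D.\tag{4}$$
Expanding $\bigotimes_{j\in I}(\xi_j+Q_j)$ gives
$$P_I-Q_I=\sum_{\emptyset\ne J\subseteq I}n^{|J|/2-1}\big(a_J(P)-a_J(Q)\big)\otimes\bigotimes_{j\in I\setminus J}Q_j.\tag{5}$$
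In particular,
$$\mathrm{TV}(P,Q)\le2^{m-1}n^{m/2-1}w.\tag{6}$$

*Step 2: a moment bound.* For a list of length $l$, (3) has norm at most $(8l)^l$. Apply this to $2m$ copies of a set $J\subseteq[m]$. For any tensor $f$, we obtain
$$\|\langle f,Z_J\rangle\|_{L^{2m}(R)}\le(16m^2)^{|J|}\|f\|_\infty.\tag{7}$$
The same bound holds for the sums $Z'_j$ that omit the first row, because the coefficients in their version of (3) also lie in $[0,1]$.

*Step 3: a bounded statistic.* Choose $I$ and $f$ with $\|f\|_\infty\le1$ such that $U=\langle f,Z_I\rangle$ satisfies $\mathbb E_PU-\mathbb E_QU=D$. Set
$$\Lambda=(18m^2)^m,\qquad\eta^{-1}=(2m)^m\Lambda^2(16m^2)^m,\qquad g(u)=u-\eta^{-1}\sin(\eta u).$$
Since $U$ is a function of the column multisets,
$$D\le2\Delta_n/\eta+|\mathbb E_Pg(U)-\mathbb E_Qg(U)|.\tag{8}$$
We show that the last term is at most $D/2$.

Let $R_s=Q+s(P-Q)$. Let $\psi(y)$ be the mean of $g(U)$ when the first row has entries $y=(y_j)_{j\in I}$ and the other rows have law $R_s$. Then
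$$\frac{d}{ds}\mathbb E_{R_s}g(U)=n\langle P_I-Q_I,\psi\rangle.$$
Insert (5). The tensor $a_J(P)-a_J(Q)$ sums to zero along each axis. In its term we may thus replace $\psi$ by the mixed difference
$$\nabla_J\psi(y)=\sum_{B\subseteq J}(-1)^{|B|}\,\psi(y^\circ_B,\,y_{I\setminus B}),$$
where $y^\circ$ is any fixed point. This yields
$$\Big|\frac{d}{ds}\mathbb E_{R_s}g(U)\Big|\le w\sum_{\emptyset\ne J\subseteq I}n^{|J|/2}\|\nabla_J\psi\|_\infty.\tag{9}$$

For $t\in[0,1]^J$, let $V(t)$ be $U$ with the first row's vector $e_{y_j}$ replaced by $t_je_{y_j}+(1-t_j)e_{y^\circ_j}$ for each $j\in J$. Write $\partial_B=\prod_{j\in B}\partial/\partial t_j$. The chain rule gives
$$\nabla_J\psi(y)=\int_{[0,1]^J}\mathbb E\sum_{\mathcal P}g^{(|\mathcal P|)}(V)\prod_{B\in\mathcal P}\partial_BV\;dt,\tag{10}$$
where $\mathcal P$ ranges over partitions of $J$.

The variable $n^{|B|/2}\partial_BV$ pairs $f$ with a tensor product. Its factors are $e_{y_j}-e_{y^\circ_j}$ for $j\in B$. For $j\in I\setminus B$, they are $Z'_j$ plus a fixed vector of norm at most $2$. Expanding and applying (7) gives
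$$\|n^{|B|/2}\partial_BV\|_{L^{2m}}\le(2+16m^2)^m\le\Lambda,$$
including for $B=\emptyset$.

We have $|g'(u)|\le\eta|u|$, and $|g^{(k)}|\le\eta^{k-1}$ for $k\ge2$. By Hölder's inequality, the one-block term of (10) is at most $\eta\Lambda^2n^{-|J|/2}$ in absolute value. A term with $k\ge2$ blocks is at most $\eta^{k-1}\Lambda^kn^{-|J|/2}$, which is no larger because $\eta\Lambda\le1$.

There are at most $m^m$ partitions and $2^m$ sets $J$. So (9) is at most $(2m)^m\eta\Lambda^2w$, which is at most $D/2$ by (4). Integrating over $s$ and using (8) gives $D\le4\Delta_n/\eta$.

Combining this with (4) and (6) proves the claim, since $(32m^2)^m/\eta\le(5m)^{9m}$. ∎

### 5.2 Rare Events

By (1), the value of a covered policy is determined by a function with mean at most $1/C$. With two columns we can determine how much this rarity helps.

**Proposition 4 (Rare events).** Let $m=2$. There is an absolute constant $c$ such that every event $E$ with $P(E),Q(E)\le p\le1$ satisfies
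$$|P(E)-Q(E)|\le c\,p^{1/(2n)}\,h_n.$$

**Proof.** Assume $p>0$, and write $h=h_n$ and $\rho=p^{1/n}$. If $\rho\ge1/2$, use Proposition 3 and $\Delta_n\le h$. If $\sqrt\rho\,h\ge p$, the claim is trivial. In the remaining case $n\rho^{n-1}\le1$, so
$$h\le\rho^{n-1}\sqrt\rho,\qquad nh\le\sqrt\rho,\qquad np\le\rho.\tag{11}$$

The identity $a-b=2\sqrt b(\sqrt a-\sqrt b)+(\sqrt a-\sqrt b)^2$ shows that every statistic $F$ of the column multisets obeys
$$|\mathbb E_PF-\mathbb E_QF|\le2h\|F\|_{L^2(Q)}+h^2\|F\|_\infty.\tag{12}$$
By data processing, $h(P_j,Q_j)\le h$. So (12) also holds for a function of a single entry.

Write the rows as $(X_i,X'_i)$, and let $\gamma(x)=Q_2\{x':(x,x')\in E\}$. Split $E$ into the part $E_0$ where $\gamma(x)\le\rho$ and the part $E_1$ where $\gamma(x)>\rho$.

*The sparse part.* Define
$$u(x)=Q_2\{x':(x,x')\in E_0\},\qquad v(x')=Q_1\{x:(x,x')\in E_0\},$$
and let $\nu=(Q_1\otimes Q_2)(E_0)\le\rho$. Both $u$ and $v$ have second moment at most $\nu$ under $Q$. Put
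$$k(x,x')=\mathbf 1_{E_0}(x,x')-u(x)-v(x')+\nu,\qquad F=\frac1n\sum_{i,l=1}^nk(X_i,X'_l).$$

Under $Q$, the terms with $i=l$ contribute at most $\|k\|_{L^2(Q)}\le4\sqrt\rho$ to the $L^2$ norm of $F$. For the other terms, note that $k$ is centered in each argument and has second moment at most $\nu$ under $Q_1\otimes Q_2$. Two such terms are orthogonal unless they use the same pair of rows, so together they contribute at most $\sqrt{2\rho}$.

Thus $\|F\|_{L^2(Q)}\le6\sqrt\rho$ and $\|F\|_\infty\le2n$. By (11) and (12), $|\mathbb E_PF-\mathbb E_QF|\le14\sqrt\rho\,h$. On the other hand,
$$\begin{aligned}\mathbb E_PF-\mathbb E_QF={}&(P-Q)(E_0)-\langle P_1-Q_1,u\rangle-\langle P_2-Q_2,v\rangle\\&+(n-1)\big[(P_1-Q_1)\otimes(P_2-Q_2)\big](E_0).\end{aligned}$$
Each inner product is at most $3\sqrt\rho\,h$ in absolute value, by (12). The last term is at most $n(2h)^2\le4\sqrt\rho\,h$. Hence $|P(E_0)-Q(E_0)|\le24\sqrt\rho\,h$.

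*The dense part.* Here we count first entries that land in $E_1$ with every possible partner in the pool:
$$F=\frac1n\sum_{i:\,\gamma(X_i)>\rho}\gamma(X_i)^{1-n}\prod_{l=1}^n\mathbf 1_{E_1}(X_i,X'_l).$$
Then $0\le F\le\rho^{1-n}$ and $\mathbb E_QF=Q(E_1)$, so $\mathbb E_QF^2\le p\rho^{1-n}=\rho$. By (11) and (12), $|\mathbb E_PF-Q(E_1)|\le3\sqrt\rho\,h$.

Define $\tilde\gamma$ as $\gamma$, with $P_2$ in place of $Q_2$. Then
$$\mathbb E_PF=\sum_{(x,x')\in E_1}P(x,x')\left(\frac{\tilde\gamma(x)}{\gamma(x)}\right)^{n-1}.$$
Data processing gives $|\sqrt{\tilde\gamma}-\sqrt\gamma|\le h$. So on $E_1$ we have $|\sqrt{\tilde\gamma/\gamma}-1|\le h/\sqrt\rho\le1/n$. By the mean value theorem,
$$|(\tilde\gamma/\gamma)^{n-1}-1|\le2e^2nh/\sqrt\rho.$$
Since $np\le\rho$, it follows that $|\mathbb E_PF-P(E_1)|\le15\sqrt\rho\,h$.

Adding the two parts gives $|P(E)-Q(E)|\le42\sqrt\rho\,h$. ∎

### 5.3 A Matching Learner

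**Proof of Theorem (b) and (c).** Choose the environment that maximizes the likelihood of the $K$ pools, and output its best policy in $\Pi_C$. Let $P$ and $Q$ be the true and fitted episode laws.

Consider a candidate whose pool law is at Hellinger distance $h$ from the truth. Apply Markov's inequality to the square root of the likelihood ratio. The candidate's likelihood reaches that of the truth with probability at most $(1-h^2/2)^K$. A union bound gives
$$h_n^2\le2\ln(4M)/K$$
with probability at least $3/4$. By (1), the suboptimality of the output is at most $2C\sup_{\pi\in\Pi_C}|\mathbb E_Pf_\pi-\mathbb E_Qf_\pi|$.

For (b), Proposition 3 bounds this by $2C(5m)^{9m}n^{m/2-1}h_n$. Solve for $K$ and multiply by $n$.

For (c) with $m=2$, let $p_t=\max\{P(f_\pi>t),Q(f_\pi>t)\}$. Then $\int_0^1p_t\,dt\le2/C$ by (1). Proposition 4 and Jensen's inequality give
$$|\mathbb E_Pf_\pi-\mathbb E_Qf_\pi|\le c\,h_n\int_0^1p_t^{1/(2n)}\,dt\le c\,h_n\,(2/C)^{1/(2n)}.$$
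So $K=O(C^{2-1/n}\log M/\varepsilon^2)$ pools suffice. If $n=1$, the pool determines the episode for every $m$, and the same argument applies to any split of the episode into two columns. ∎

## 6 Implications for Offline RL Design

### 6.1 Larger Buffers Can Be Worse

For $n\ge\log_2C$, the worst-case number of pools required is $\Theta_m(n^{m-2}C^2\log M/\varepsilon^2)$. When $H\ge T/2$, putting more episodes in each pool does not reduce this order. When $H<T/2$, it increases it. Storing an episode identifier of $\lceil\log_2n\rceil$ bits with each window removes the loss entirely.

### 6.2 Coverage Is Paid for Nearly Twice

With whole episodes, a learner can set aside the data irrelevant to a target policy. In a pool it may be unable to tell which windows those are, so they act as noise. The statistic for the dense part in Proposition 4 explains the exponent $2-1/n$. It relies on the rare occasions when all $n$ possible partners of a window are relevant.

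### 6.3 The Loss Requires Aliasing

If $\phi$ is injective, the likelihood depends on the environment only through initial-state and transition counts, and every pool contains these. The cost therefore comes from combining windows with an aliased representation.

Our lower bounds apply to every algorithm that reads only the pools, including those that bootstrap. They do not cover windows annotated with outside information, such as returns-to-go or stored recurrent states. The matching learner is not claimed to be computationally efficient.

## 7 Related Work

**Horizon Reduction and Trajectory Data.** The window interface and the role of aliasing come from Nidadala and Guthi (2026). Foster et al. (2022), Jia et al. (2024) and Tkachuk et al. (2024) study what transitions and trajectories allow in fully observed MDPs with a realizable value class. We assume a realizable model class, and the difficulty comes from lost linkage.

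**Split-and-Mix Protocols.** Hiding a value in shuffled additive shares is due to Ishai et al. (2006). Balle et al. (2019) proved that $m$ shuffled shares over a fixed group leave statistical distance $O((e/n)^{m/2-1})$. The power of $n$ in our constructions is an instance of that phenomenon, and Proposition 1 follows their second-moment approach. In the converse direction, Ghazi et al. (2020) showed that every summation protocol leaks at least $(10nm)^{-5m}$ on some pair of inputs with equal sums. Proposition 3 is a converse for independent, identically distributed rows. It holds for every pair of laws and has the optimal exponent.

**Broken Samples and Marginal Tables.** Two unlinked columns form a broken sample (DeGroot et al., 1971). Bai and Hsing (2005) and Jiao et al. (2025) test such a sample against independence, using orthogonal expansions of the likelihood ratio. In Proposition 2 the reference law has dependent columns, which is why we need the standard combinatorial device of switching. Bi et al. (2026) estimate a density from batches of broken samples, at a rate uniform in the batch size.

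The closest observation model is that of the preprint *Causal Discovery from Batched Marginal Tables* (arXiv:2612.47709). It recovers the mean of a product of functions, each computable from one table, through a triangular system of cumulants. Step 1 of Proposition 3 is a tensor version of such an inversion, and we do not claim the recovery of product moments as new. An importance-weighted return is generally not a product, and expanding it into products costs a factor that grows with the alphabets. Proposition 3 avoids that factor.

**Positioning of This Work.** To our knowledge, the two alphabet-free inequalities, the coverage exponent $2-1/n$, and the resulting minimax rates for policy learning are new.

## 8 Conclusion

When no window is discarded, independent pools always identify the episode law, so the indistinguishability results for cropped data do not extend to this setting. What remains is a sample cost. Relative to whole episodes, it is a factor of order $nC^{1-1/n}$ when $H\ge T/2$, and of order $n^{m-1}C$ for any fixed $m$ once $n\ge\log_2C$. The coverage exponent for $m\ge3$ with smaller pools remains open, as does the best dependence of the constants on $m$.
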